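# Optimal Koopman Dictionaries: An Exact Rate–Distortion Law for Principal Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal angles between a dictionary of observables and its Koopman image measure its failure to be invariant, and they are used to certify and prune Koopman models. This paper asks how small these angles can be when the dictionary has $N$ elements and must represent given target observables with squared error at most $D$. For every invertible measure-preserving system and every $D>0$, the optimal largest angle is $(R(D)+o(1))/N$. The function $R$ is given by an explicit arccosine water-filling formula in the spectral density of the targets. No regularity is assumed, and all subspaces of $L^2$ compete. Under a nondegeneracy condition the law extends to $D=0$, giving the universal value $\pi/(2N)$ for an observable with exponentially decaying correlations. We also determine the angles, retained frequencies and limiting eigenvalue distribution of every asymptotically optimal sequence of dictionaries. For an observable with a flat spectrum, we characterize all attainable lists of angles at every $N$.

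## 1. Introduction

Linear models of nonlinear dynamics are attractive because they can be fitted, analyzed and iterated with matrix methods. Koopman theory justifies such models by letting the dynamics act linearly on functions of the state [3]. Extended dynamic mode decomposition (EDMD) compresses this action to the span $\mathcal V$ of a finite dictionary [21]. The quality of the model depends on how close $\mathcal V$ is to its image under the Koopman operator $\mathcal K$.

Conradie, Boullé, Loiseau, Brunton and Colbrook [5] compute the principal angles between $\mathcal V$ and $\mathcal{KV}$ from snapshots. They use the angles to truncate dictionaries by a principal angle decomposition (PAD), and they train dictionaries by minimizing error bounds. Three quantities compete in such a design:

- *Size*: the dimension of $\mathcal V$.
- *Initialization error*: the distance from $\mathcal V$ to the observables of interest.
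- *Lack of invariance*: the principal angles between $\mathcal V$ and $\mathcal{KV}$.

A diagnostic evaluates these quantities for one dictionary. It does not reveal whether a better dictionary exists. This leads to our question:

> *For a given size and initialization error, how small can the principal angles be, and what do the best dictionaries look like?*

We answer this question for measure-preserving systems. For an invertible system and one target with spectral density $w$, the optimal largest angle at squared error $D>0$ is $(R+o(1))/N$. The curve $(D,R)$ is parametrized by a level $\lambda>0$:

$$
R=\frac1{2\pi}\int_{\{w>\lambda\}}\arccos\frac{\lambda}{w(\phi)}\,d\phi,\qquad
D=\frac1{2\pi}\int_0^{2\pi}\Big(w(\phi)-\sqrt{(w(\phi)^2-\lambda^2)_+}\Big)\,d\phi .
$$

The argument consists of (i) an arcsine inequality valid for every dictionary, (ii) a matching construction from filtered copies of the targets, and (iii) an analysis of equality. Table 1 lists the results.

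**Table 1.** Main results.

| Quantity | Result |
|---|---|
| Optimal angles in every $\ell^p$ norm, $1<p\le\infty$ | Theorem 3.2 |
| All attainable angles for a flat spectrum | Theorem 4.5 |
| Structure of optimal dictionaries | Theorem 6.1 |
| Optimal angles for non-invertible systems | Theorem 6.2 |

Section 2 fixes notation and discusses earlier work, and Section 3 states the law. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats optimizers and non-invertible systems, and Section 7 gives examples.

## 2. Measure-preserving dynamical systems

Let $F$ preserve a probability measure $\omega$ on $\mathcal X$, and assume that the complex space $\mathcal H=L^2(\mathcal X,\omega)$ is separable.

### 2.1. The Koopman operator and spectral densities

The operator $\mathcal Kg=g\circ F$ is an isometry. Except in Section 6.2, we assume that $F$ is invertible, so that $\mathcal K$ is unitary. The proofs use no other property of $\mathcal K$.

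Fix targets $g_1,\dots,g_d\in\mathcal H$. Let $\mathsf E$ be the spectral measure of $\mathcal K$, and let $m$ be normalized Lebesgue measure on the unit circle $\mathbb T$. The matrix measure $\mu_{ij}(\cdot)=\langle\mathsf E(\cdot)g_j,g_i\rangle$ has Lebesgue decomposition

$$
d\mu=W\,dm+d\mu_{\rm s}.
$$

Write $w_1\ge\dots\ge w_d\ge0$ for the eigenvalues of $W$, and set $D_{\rm ac}=\int\operatorname{tr}W\,dm$. For bounded Borel $f:\mathbb T\to\mathbb C^d$, put $f(\mathcal K)g=\sum_i f_i(\mathcal K)g_i$. Then

$$
\|f(\mathcal K)g\|^2=\int f^*\,d\mu\,f. \tag{2.1}
$$

### 2.2. Measuring the quality of a dictionary

We identify a dictionary with its span, a finite-dimensional subspace $\mathcal V$ with orthogonal projection $P_{\mathcal V}$. Its large-data EDMD operator is $A_{\mathcal V}=P_{\mathcal V}\mathcal K|_{\mathcal V}$. The singular values of $A_{\mathcal V}$ are the cosines of the principal angles $\theta_j(\mathcal V)\in[0,\pi/2]$ between $\mathcal V$ and $\mathcal{KV}$. We write $\theta(\mathcal V)$ for the vector of these angles. Its largest entry satisfies

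$$
\sin\theta_{\max}(\mathcal V)=\max_{v\in\mathcal V,\ \|v\|\le1}\operatorname{dist}(\mathcal Kv,\mathcal V)=\|P_{\mathcal V}-P_{\mathcal{KV}}\|. \tag{2.2}
$$

The squared initialization error is $\operatorname{err}(\mathcal V)=\sum_i\operatorname{dist}(g_i,\mathcal V)^2$. We study

$$
\vartheta_{N,p}(D)=\inf\{\|\theta(\mathcal V)\|_p:\ \dim\mathcal V\le N,\ \operatorname{err}(\mathcal V)\le D\},
$$

and abbreviate $\vartheta_N=\vartheta_{N,\infty}$.

### 2.3. Related work

**Invariance diagnostics.** The quantity (2.2) is the invariance proximity of Haseli and Cortés [10]. The sum $\sum_j\cos^2\theta_j$ is the VAMP-2 score of [22]. The methods of [5, 9, 16] trade expressiveness for accuracy by selecting a subspace of a supplied dictionary. They do not determine the optimum over all dictionaries.

**Dimension bounds.** The closest result for Koopman models is due to Hauser and Hölz [8]. Using Voiculescu's approximation entropy, they bound the dimension needed for accurate forecasts from below by a multiple of the horizon. Their argument gives a lower bound of order $1/N$ for the largest angle when that entropy is positive. Its constant involves an unspecified tolerance. We obtain the exact constant, its dependence on $D$, and dictionaries attaining it.

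**Almost invariant subspaces.** Berg's gradual exchange technique [2] produces almost invariant subspaces for shifts. The dictionary (7.1) is his construction. Voiculescu [19, 20] bounds trace norms of commutators from below by pairing them with a Hilbert transform. Our lower bound follows that idea, but needs a nonlinear functional to reach the correct constant. For the polynomial subspaces of a Jacobi matrix, Remling [15] shows that an interval of absolutely continuous spectrum forces the off-diagonal entries to be asymptotically at least a quarter of its length.

**Other ingredients.** Lemma 4.2 is a form of the majorization inequalities for angles in [11, 14], and we include a proof. The criterion for orthonormal translates in Section 5.1 is standard [6]. The relation used there between spread and the speed of a path of unit vectors is familiar from Wannier functions [13]. The final optimization resembles Kolmogorov's reverse water-filling [12], with a different cost.

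## 3. The optimal trade-off

### 3.1. The rate function

A *filter* is a measurable matrix function $\rho:\mathbb T\to\mathbb C^{d\times d}$ with $0\le\rho\le I$. For $D\ge0$, define

$$
R(D)=\inf\Big\{\int\operatorname{tr}\arcsin\rho\,dm:\ \rho\text{ a filter},\ \int\operatorname{tr}\big(W(I-\rho)\big)\,dm\le D\Big\}. \tag{3.1}
$$

For $\lambda\ge0$, let $\alpha_\lambda(w)=\arccos(\lambda/w)$ if $w>\lambda$, and $\alpha_\lambda(w)=0$ otherwise. Set

$$
R_\lambda=\sum_{i=1}^d\int\alpha_\lambda(w_i)\,dm,\qquad
D_\lambda=\sum_{i=1}^d\int w_i\big(1-\sin\alpha_\lambda(w_i)\big)\,dm .
$$

By dominated convergence, $D_\lambda$ varies continuously from $0$ to $D_{\rm ac}$ as $\lambda$ runs from $0$ to $\infty$.

**Lemma 3.1.** *For $\lambda\ge0$ we have $R(D_\lambda)=R_\lambda$, and the unique minimizer is $\rho_\lambda=\sin\alpha_\lambda(W)$. In particular,*

$$
R(0)=\frac\pi2\int\operatorname{rank}W\,dm .
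$$

*The function $R$ is continuous on $(0,\infty)$ and vanishes exactly when $D\ge D_{\rm ac}$.*

*Proof.* Let $\lambda>0$. At a point of $\mathbb T$, choose an orthonormal eigenbasis $b_i$ of $W$ and write $b_i^*\rho b_i=\sin\alpha_i$ with $\alpha_i\in[0,\pi/2]$. Since $\arcsin$ is strictly convex on $[0,1]$, Jensen's inequality gives

$$
\lambda\operatorname{tr}\arcsin\rho+\operatorname{tr}\big(W(I-\rho)\big)\ge\sum_i\big(\lambda\alpha_i+w_i(1-\sin\alpha_i)\big).
$$

Equality holds exactly when every $b_i$ is an eigenvector of $\rho$. The $i$th summand has derivative $\lambda-w_i\cos\alpha_i$, so its unique minimizer is $\alpha_\lambda(w_i)$. Integrating proves the first claim for $\lambda>0$.

For $\lambda=0$, the constraint forces $\rho$ to be the identity on the range of $W$. The cost is then minimized exactly when $\rho$ vanishes on the kernel.

Finally, (3.1) is a convex problem with finite value. Hence $R$ is convex, and so continuous on $(0,\infty)$. The zero filter is feasible when $D\ge D_{\rm ac}$, whereas $D_\lambda<D_{\rm ac}$ implies $R_\lambda>0$. ∎

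### 3.2. The rate–distortion law

**Theorem 3.2 (Optimal principal angles).** *Let $\mathcal K$ be unitary and $1<p\le\infty$. For every $D>0$,*

$$
\lim_{N\to\infty}N^{1-1/p}\,\vartheta_{N,p}(D)=R(D). \tag{3.2}
$$

*For $D=0$, the lower limit is at least $R(0)$. If $W$ is positive definite $m$-almost everywhere on the closed support $\Sigma$ of $\operatorname{tr}\mu$, then (3.2) also holds at $D=0$, with $R(0)=\frac\pi2\,d\,m(\Sigma)$.*

The dictionaries that attain (3.2) consist of observables $f(\mathcal K)g$. Thus no other choice of features improves the leading constant.

The exponent $p=1$ must be excluded. If $d=1$, $W>0$ almost everywhere and $\langle\mathcal Kg_1,g_1\rangle\ne0$, then the only angle of $\operatorname{span}\{g_1\}$ is smaller than $R(0)=\pi/2$. Remark 5.2 shows that some hypothesis is also needed at $D=0$.

## 4. Lower bounds for principal angles

We compare a dictionary with the span of the forward orbit of a wandering subspace. Each application of $\mathcal K$ removes one layer of that span. If the dictionary overlaps this layer, its position relative to the span changes, and the principal angles must account for the change.

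### 4.1. An arcsine inequality

A subspace $\mathcal W$ is *wandering* if $\mathcal K^k\mathcal W\perp\mathcal W$ for all $k\ge1$.

**Theorem 4.1 (Arcsine inequality).** *Let $\mathcal W$ be a finite-dimensional wandering subspace, and let $\Pi_n$ be the orthogonal projection onto $\bigoplus_{k=0}^{n-1}\mathcal K^k\mathcal W$. For every dictionary $\mathcal V$ and every $n\ge1$,*

$$
\|\theta(\mathcal V)\|_1\ge\frac1n\operatorname{tr}\arcsin(\Pi_nP_{\mathcal V}\Pi_n).
$$

The proof needs two lemmas. Put $\varphi(t)=\arcsin\sqrt t$. For an orthogonal projection $\Pi$, define

$$
\Phi_\Pi(\mathcal V)=\operatorname{tr}\varphi(Y^*\Pi Y),
$$

where $Y$ is any isometry from $\mathbb C^{\dim\mathcal V}$ onto $\mathcal V$.

**Lemma 4.2.** *If $\mathcal V$ and $\mathcal V'$ have the same finite dimension and mutual principal angles $\theta_j$, then $|\Phi_\Pi(\mathcal V)-\Phi_\Pi(\mathcal V')|\le\sum_j\theta_j$.*

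*Proof.* Take principal vectors $u_j\in\mathcal V$ and $\cos\theta_j\,u_j+\sin\theta_j\,n_j\in\mathcal V'$. The $n_j$ with $\theta_j>0$ are orthonormal and orthogonal to $\mathcal V$. Set the other $n_j$ to zero. The isometries

$$
Y_te_j=\cos(t\theta_j)u_j+\sin(t\theta_j)n_j,\qquad 0\le t\le1,
$$

join the two spaces. They satisfy $Y_t^*\dot Y_t=0$, and $\dot Y_t$ has trace norm $\sum_j\theta_j$.

By Rellich's theorem, $Y_t^*\Pi Y_t$ has real-analytic eigenvalues $\kappa_j(t)\in[0,1]$ and orthonormal eigenvectors $c_j(t)$. Put $z_j=(\Pi-\kappa_j)Y_tc_j$. Then

$$
\langle z_j,z_k\rangle=\delta_{jk}\kappa_j(1-\kappa_j),\qquad
\dot\kappa_j=2\operatorname{Re}\langle\dot Y_tc_j,z_j\rangle .
$$

A nonconstant branch lies in $(0,1)$ for all but finitely many $t$. At those times,

$$
\frac{d}{dt}\varphi(\kappa_j)=\operatorname{Re}\big\langle\dot Y_tc_j,\ z_j/\|z_j\|\big\rangle .
$$

Both $(c_j)$ and $(z_j/\|z_j\|)$ are orthonormal. The sum of these derivatives is therefore bounded in modulus by the trace norm of $\dot Y_t$. Integration over $[0,1]$ completes the proof. ∎

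**Lemma 4.3.** *If $0\le B\le A\le I$ are matrices, then $\operatorname{tr}\varphi(A)-\operatorname{tr}\varphi(B)\ge\operatorname{tr}\arcsin(A-B)$.*

*Proof.* Suppose first that $A-B$ has rank one and trace $r$. By interlacing, the intervals between corresponding eigenvalues of $B$ and $A$ have disjoint interiors. Their total length is $r$. The left side is the integral over their union of

$$
\varphi'(t)=\frac1{2\sqrt{t(1-t)}} .
$$

This function increases with $|t-\frac12|$, so the integral is at least

$$
\int_{(1-r)/2}^{(1+r)/2}\varphi'(t)\,dt=\arcsin r .
$$

In general, pass from $B$ to $A$ by adding the rank-one terms of a spectral decomposition of $A-B$ one at a time. ∎

*Proof of Theorem 4.1.* Let $\Pi$ project onto $\bigoplus_{k\ge0}\mathcal K^k\mathcal W$, and put $\Pi'=\Pi-\Pi_n=\mathcal K^n\Pi\mathcal K^{*n}$. Then $\Phi_\Pi(\mathcal V)=\Phi_{\Pi'}(\mathcal K^n\mathcal V)$. Consecutive spaces $\mathcal K^k\mathcal V$ and $\mathcal K^{k+1}\mathcal V$ have angles $\theta(\mathcal V)$. Applying Lemma 4.2 $n$ times, and then Lemma 4.3, gives

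$$
n\|\theta(\mathcal V)\|_1\ge\Phi_\Pi(\mathcal V)-\Phi_{\Pi'}(\mathcal V)\ge\operatorname{tr}\arcsin(Y^*\Pi_nY).
$$

The operators $Y^*\Pi_nY$ and $\Pi_nP_{\mathcal V}\Pi_n$ have the same nonzero eigenvalues. ∎

### 4.2. Limiting filters

Split each target as $g_i=g_i^{\rm ac}+g_i^{\rm s}$ into absolutely continuous and singular parts. The map $f(\mathcal K)g^{\rm ac}\mapsto W^{1/2}f$ is isometric. It identifies the reducing subspace generated by the $g_i^{\rm ac}$ with a reducing subspace for multiplication by $z$ on $L^2(\mathbb T;\mathbb C^d)$. After adjoining the orthogonal complement of that subspace, we may assume that

$$
\mathcal H=L^2(\mathbb T;\mathbb C^d)\oplus\mathcal H',\qquad
\mathcal K=z\oplus\mathcal K',\qquad g_i^{\rm ac}=W^{1/2}e_i .
$$

This enlargement changes neither the angles nor the error of any dictionary in the original space.

**Proposition 4.4.** *Suppose that $\theta_{\max}(\mathcal V_k)\to0$ and $P_{\mathcal V_k}\to S$ in the weak operator topology. Then $S$ commutes with $\mathcal K$, and its compression to $L^2(\mathbb T;\mathbb C^d)$ is multiplication by a filter $\rho$. Moreover,*

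$$
\lim_k\operatorname{err}(\mathcal V_k)=\int\operatorname{tr}\big(W(I-\rho)\big)\,dm+\sum_i\langle(I-S)g_i^{\rm s},g_i^{\rm s}\rangle, \tag{4.1}
$$

$$
\liminf_k\|\theta(\mathcal V_k)\|_1\ge\int\operatorname{tr}\arcsin\rho\,dm. \tag{4.2}
$$

*Proof.* We have $0\le S\le I$, and (2.2) gives $S=\mathcal KS\mathcal K^*$. The compression commutes with multiplication by $z$, so it is multiplication by a filter. Since $S$ commutes with $\mathsf E$, the cross terms between $g_i^{\rm ac}$ and $g_i^{\rm s}$ vanish. This proves (4.1).

Apply Theorem 4.1 with $\mathcal W$ the constant functions in $L^2(\mathbb T;\mathbb C^d)$. For fixed $n$, the matrices $\Pi_nP_{\mathcal V_k}\Pi_n$ converge to the block Toeplitz matrix $T_n(\rho)$. Hence

$$
\liminf_k\|\theta(\mathcal V_k)\|_1\ge\frac1n\operatorname{tr}\arcsin T_n(\rho).
$$

The block Szegő theorem [18] states that $n^{-1}\operatorname{tr}h(T_n(\rho))\to\int\operatorname{tr}h(\rho)\,dm$ for every measurable symbol $0\le\rho\le I$ and every $h\in C[0,1]$. Letting $n\to\infty$ proves (4.2). ∎

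*Proof of the lower bound in Theorem 3.2.* Let $D\ge0$. Suppose that, along a subsequence,

$$
\dim\mathcal V_N\le N,\qquad\limsup\operatorname{err}(\mathcal V_N)\le D,\qquad N^{1-1/p}\|\theta(\mathcal V_N)\|_p\to\ell<\infty .
$$

Since $p>1$, the largest angle tends to zero. Pass to a further subsequence on which the projections converge weakly. By (4.1), the limiting filter is feasible in (3.1). Hölder's inequality and (4.2) give $\ell\ge\liminf\|\theta(\mathcal V_N)\|_1\ge R(D)$. ∎

### 4.3. Sharpness in every dimension

For a single target with spectral measure $m$, the arcsine inequality is the only constraint on the angles.

**Theorem 4.5 (Attainable angles).** *Let $d=1$, suppose that $(\mathcal K^kg)_{k\in\mathbb Z}$ is orthonormal, and let $0\le D<1$. Numbers $\theta_1,\dots,\theta_N\in[0,\pi/2]$ are the principal angles of an $N$-dimensional dictionary with $\operatorname{err}(\mathcal V)\le D$ if and only if*

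$$
\theta_1+\dots+\theta_N\ge\arcsin(1-D).
$$

*Consequently, $\vartheta_{N,p}(D)=N^{1/p-1}\arcsin(1-D)$ for every $N$ and $1\le p\le\infty$.*

The construction uses the following sequences. For $0<\alpha\le\pi/2$, put

$$
r=\tan\Big(\frac\pi4-\frac\alpha2\Big),\qquad a_j=\sqrt{\sin\alpha}\;r^{|j|},\qquad a'_j=a_{j+1}\qquad(j\in\mathbb Z), \tag{4.3}
$$

with $0^0=1$. We have $(1-r^2)/(1+r^2)=\sin\alpha$ and $2r/(1+r^2)=\cos\alpha$. Summing geometric series shows that $a$ and $a'$ are unit vectors in real $\ell^2(\mathbb Z)$ at angle $\alpha$.

*Proof of Theorem 4.5.* Necessity is Theorem 4.1 with $n=1$.

For sufficiency, set $s_k=\min\{\theta_1+\dots+\theta_k,\pi/2\}$, with $s_0=0$, and let $\alpha=s_N$. Then

$$
|s_{k-1}-\theta_k|\le s_k\le s_{k-1}+\theta_k\le\pi .
$$

We can therefore choose unit vectors $y_0,\dots,y_N\in\mathbb R^3$ successively, with $y_k$ at angle $\theta_k$ from $y_{k-1}$ and at angle $s_k$ from $y_0$. Embed $\mathbb R^3$ linearly and isometrically in $\ell^2(\mathbb Z)$ so that $y_0=a$ and $y_N=a'$. Define

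$$
v_k=\sum_{j\in\mathbb Z}(y_k)_j\,\mathcal K^{k+jN}g,\qquad 0\le k\le N .
$$

Then $v_N=v_0$. The vectors $v_0,\dots,v_{N-1}$ are orthonormal because they use different residues modulo $N$. Their span $\mathcal V$ satisfies $A_{\mathcal V}v_{k-1}=\cos\theta_k\,v_k$, so it has the required angles. Finally, $\|P_{\mathcal V}g\|^2=a_0^2=\sin\alpha\ge1-D$. The formula for $\vartheta_{N,p}$ follows from Hölder's inequality and the choice of equal angles. ∎

## 5. Constructing optimal dictionaries

On most short arcs, a spectral measure is close to a constant matrix times Lebesgue measure. We first solve a model problem for a constant density on an interval. We then place a copy of the solution in each eigendirection on each arc.

### 5.1. A dictionary for one frequency band

For a finite-dimensional space $\mathcal F\subset L^2[0,L]$, define

$$
\beta(\mathcal F)=\|(I-P_{\mathcal F})\,x\,P_{\mathcal F}\|,
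$$

where $x$ denotes multiplication by the coordinate.

**Lemma 5.1.** *Let $\alpha\in[0,\pi/2]$ and $\eta>0$. For all sufficiently large $L$, there is a subspace $\mathcal F_\alpha\subset C[0,L]$ such that*

$$
\dim\mathcal F_\alpha\le\frac{(\alpha+\eta)L}{2\pi},\qquad
\beta(\mathcal F_\alpha)\le1+\eta,\qquad
\operatorname{dist}(1,\mathcal F_\alpha)^2\le(1-\sin\alpha+\eta)L .
$$

*For $\alpha=\pi/2$, we may also require $1\in\mathcal F_\alpha$.*

*Proof.* Take $\mathcal F_0=\{0\}$. For $\alpha>0$, fix a small $\xi>0$. Implied constants below may depend on $\alpha$ and $\xi$, but not on $L$.

*Step 1: orthonormal translates.* Let $y:[0,1]\to\ell^2(\mathbb Z)$ traverse the great-circle arc from $a$ to $a'$ in (4.3). Choose it smooth, constant near both endpoints, and with $\|y'\|\le(1+\xi)\alpha$. Define

$$
h(t+j)=y(t)_j,\qquad 0\le t\le1,\quad j\in\mathbb Z .
$$

This is consistent because $a'_j=a_{j+1}$. The function $h$ is smooth, and it and all its derivatives decay exponentially. Moreover,

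$$
\sum_jh(t+j)^2=1,\qquad\sum_jh'(t+j)^2\le(1+\xi)^2\alpha^2. \tag{5.1}
$$

Put $\sigma=2\pi/\alpha$ and define the Schwartz functions

$$
\psi(x)=\sigma^{-1/2}\int_{\mathbb R}h(t)e^{\mathrm i\alpha xt}\,dt,\qquad\psi_k(x)=\psi(x-k\sigma).
$$

The transform taking $h$ to $\psi$ is unitary. It takes $h(t)e^{-2\pi\mathrm ikt}$ to $\psi_k$, and $(\mathrm i/\alpha)h'(t)e^{-2\pi\mathrm ikt}$ to $(x-k\sigma)\psi_k$. By (5.1) and Parseval's identity, the $\psi_k$ are orthonormal and

$$
\Big\|\sum_kc_k(x-k\sigma)\psi_k\Big\|_{L^2(\mathbb R)}\le(1+\xi)\|c\|_{\ell^2}. \tag{5.2}
$$

Also, $\int\psi=\sqrt\sigma\,h(0)=\sqrt{\sigma\sin\alpha}$.

*Step 2: restriction to an interval.* Let $\Lambda=\{k:H\le k\sigma\le L-H\}$. By rapid decay, we can fix $H$, independently of $L$, such that

$$
\sum_{k\in\Lambda}\int_{\mathbb R\setminus[0,L]}|\psi_k|^2\le\xi .
$$

The Gram matrix of the restrictions $\psi_k|_{[0,L]}$, $k\in\Lambda$, then lies between $(1-\xi)I$ and $I$. Let $\mathcal G$ be their span. Restriction does not increase the left side of (5.2), so

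$$
\dim\mathcal G=L/\sigma+O(1),\qquad\beta(\mathcal G)\le(1+\xi)/\sqrt{1-\xi}.
$$

The function $s=\sqrt{\sigma\sin\alpha}\sum_{k\in\Lambda}\psi_k$ satisfies $\int_0^Ls=L\sin\alpha+O(1)$ and $\|s\|^2\le L\sin\alpha+O(1)$. Therefore

$$
\|1-s\|_{L^2[0,L]}^2\le(1-\sin\alpha)L+O(1).
$$

For small $\xi$ and large $L$, the space $\mathcal G$ satisfies the three inequalities.

*Step 3: including the constant function.* Let $\alpha=\pi/2$, so that $\sigma=4$ and $h(j)=\delta_{j0}$. Poisson summation gives $2\sum_k\psi_k=1$. Thus $1=s+u_-+u_+$ on $[0,L]$, where

$$
u_-=2\sum_{4k<H}\psi_k,\qquad u_+=2\sum_{4k>L-H}\psi_k .
$$

Rapid decay gives $\|(1+x)u_-\|+\|(1+L-x)u_+\|=O(1)$ in $L^2[0,L]$.

Let $Q=I-P_{\mathcal G}$ and $T=Qx|_{\mathcal G^\perp}$, so that $0\le T\le L$. Then

$$
\|TQu_-\|\le\|xu_-\|+\beta(\mathcal G)\|u_-\|=O(1),
$$

and likewise $\|(L-T)Qu_+\|=O(1)$. With $B=L^{2/3}$, the spectral theorem yields

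$$
\|\mathbf 1_{[B,L-B]}(T)\,Q1\|=O(L^{-2/3}).
$$

Partition $[0,B)\cup(L-B,L]$ into $O(B)$ intervals $\Delta$ of length at most $\xi$. Let $\mathcal G_1$ be the span of the vectors $\mathbf 1_\Delta(T)Q1$, and put $\mathcal G'=\mathcal G\oplus\mathcal G_1$. For $v\in\mathcal G_1$,

$$
\operatorname{dist}(xv,\mathcal G')=\operatorname{dist}(Tv,\mathcal G_1)\le\xi\|v\| .
$$

It follows that

$$
\dim\mathcal G'\le L/4+O(L^{2/3}),\qquad\beta(\mathcal G')\le\beta(\mathcal G)+\xi,\qquad\operatorname{dist}(1,\mathcal G')=O(L^{-2/3}).
$$

Since $\|1\|=\sqrt L$, the angle between $1$ and $\mathcal G'$ is $O(L^{-7/6})$. There is therefore a plane rotation $Z$ with $1\in Z\mathcal G'$ and $\|Z-I\|=O(L^{-7/6})$. It satisfies

$$
\beta(Z\mathcal G')\le\beta(\mathcal G')+\|Z^*xZ-x\|\le\beta(\mathcal G')+O(L^{-1/6}).
$$

Finally, take a basis of $Z\mathcal G'$ beginning with $1$, and approximate its other elements in $L^2$ by continuous functions. This changes the projection, and hence $\beta$, by an arbitrarily small amount. ∎

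### 5.2. Assembling the bands

Fix $\lambda>0$ and $0<\eta<1/10$. Choose a finite grid $\mathcal A\subset[0,\pi/2]$ of mesh at most $\eta$ that contains both endpoints. Fix an integer $L$ for which Lemma 5.1 holds for every $\alpha\in\mathcal A$.

Let $\mathcal F$ be the span of $1$ and of all the spaces $\mathcal F_\alpha$ and $x\mathcal F_\alpha$, $\alpha\in\mathcal A$. This is a finite-dimensional space of continuous functions. Hence there is $C\ge1$ with

$$
\|q\|_\infty^2\le C\|q\|^2/L,\qquad q\in\mathcal F .
$$

Put $\delta=\eta\lambda/C$. All these choices remain fixed as the number $M$ of arcs grows.

Partition $\mathbb T$ into $M$ equal half-open arcs, and set $\varepsilon=2\pi/(ML)$. Parametrize each arc $J$ by $e^{\mathrm i(\phi_J+\varepsilon x)}$, $0\le x<L$. Let $W_J$ be the average of $W$ over $J$, with eigenvalues $w_{J,i}$ in decreasing order and orthonormal eigenvectors $b_{J,i}$. Call $J$ *good* if the total variation on $J$ of $\mu-W_Jm$, in operator norm, is at most $\delta m(J)$. Otherwise call it *bad*.

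> **Algorithm 1. A nearly optimal dictionary.**
>
> **Input:** The measure $\mu$ and the parameters above.
>
> 1. On each good arc, call $i$ *active* if $w_{J,i}\ge\lambda$. Round $\alpha_\lambda(w_{J,i})$ up to the next grid point $\alpha_{J,i}$.
> 2. For a tuple $q=(q_i)$ indexed by the active $i$, define $\Gamma_Jq=f(\mathcal K)g$, where $f=\mathbf 1_J\sum_i w_{J,i}^{-1/2}q_i(x)b_{J,i}$. Set $\mathcal V_J=\{\Gamma_Jq:q_i\in\mathcal F_{\alpha_{J,i}}\}$.
> 3. Divide each bad arc $J$ into $L$ equal subarcs $J'$. Let $\mathcal V_J$ be the span of all the vectors $\mathsf E(J')g_i$.
>
> **Output:** $\mathcal V^{(M)}=\bigoplus_J\mathcal V_J$.

*Proof of the upper bound in Theorem 3.2.* Since $\|\theta\|_p\le N^{1/p}\theta_{\max}$, it suffices to treat $p=\infty$.

Each $\mathcal V_J$ lies in the reducing subspace $\mathsf E(J)\mathcal H$. We can therefore estimate angles and errors one arc at a time. If $J$ is the arc containing $z$, the total variation in the definition of a good arc is at most

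$$
2\int_J\|W-W(z)\|\,dm+\operatorname{tr}\mu_{\rm s}(J).
$$

By Lebesgue's differentiation theorem, this is $o(m(J))$ for almost every $z$, and $W_J\to W(z)$. In particular, the Lebesgue measure of the bad arcs tends to zero.

*Angles.* On a good arc, (2.1) and the choice of $\delta$ give

$$
(1-\eta)\frac{m(J)}L\sum_i\|q_i\|^2\le\|\Gamma_Jq\|^2\le(1+\eta)\frac{m(J)}L\sum_i\|q_i\|^2,\qquad q_i\in\mathcal F. \tag{5.3}
$$

For $v=\Gamma_Jq\in\mathcal V_J$, let $\tilde q_i$ be the projection of $xq_i$ onto $\mathcal F_{\alpha_{J,i}}$. Since $|e^{\mathrm i\varepsilon x}-1-\mathrm i\varepsilon x|\le\varepsilon^2L^2/2$, Lemma 5.1 and (5.3) give

$$
\operatorname{dist}(\mathcal Kv,\mathcal V_J)\le\varepsilon\|\Gamma_J(xq-\tilde q)\|+\tfrac12\varepsilon^2L^2\|v\|
\le\varepsilon\Big((1+\eta)\sqrt{\tfrac{1+\eta}{1-\eta}}+\tfrac12\varepsilon L^2\Big)\|v\| .
$$

On a bad arc, the subarcs have length $\varepsilon$, so $\operatorname{dist}(\mathcal Kv,\mathcal V_J)\le\varepsilon\|v\|$. Thus, for large $M$,

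$$
\theta_{\max}(\mathcal V^{(M)})\le(1+4\eta)\varepsilon. \tag{5.4}
$$

*Dimension.* We have $\varepsilon L=2\pi m(J)$. A good arc therefore satisfies

$$
\varepsilon\dim\mathcal V_J\le m(J)\sum_i\big(\alpha_\lambda(w_{J,i})+2\eta\big),
$$

and a bad arc satisfies $\varepsilon\dim\mathcal V_J\le2\pi d\,m(J)$. The function $\alpha_\lambda$ is bounded and continuous. By bounded convergence, for large $M$,

$$
\varepsilon\dim\mathcal V^{(M)}\le R_\lambda+3d\eta. \tag{5.5}
$$

*Initialization error.* Bad arcs contribute no error. By unitary invariance of the Hilbert–Schmidt norm, a good arc contributes

$$
\sum_i\operatorname{dist}\big((\mathbf 1_Jb_{J,i})(\mathcal K)g,\ \mathcal V_J\big)^2 .
$$

By Lemma 5.1 and (5.3), an active term is at most

$$
(1+\eta)\,m(J)\,w_{J,i}\big(1-\sin\alpha_\lambda(w_{J,i})+\eta\big).
$$

An inactive term is at most $(w_{J,i}+\delta)m(J)$, and it has $\alpha_\lambda(w_{J,i})=0$. The function $w\mapsto w(1-\sin\alpha_\lambda(w))$ is continuous and bounded by $\lambda$. Hence

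$$
\limsup_{M\to\infty}\operatorname{err}(\mathcal V^{(M)})\le(1+\eta)(D_\lambda+\eta D_{\rm ac})+d\eta\lambda. \tag{5.6}
$$

*The case $D>0$.* By Lemma 3.1, we can choose $\lambda>0$ with $D_\lambda<D$ and $R_\lambda$ arbitrarily close to $R(D)$. Take $\eta$ so small that the right side of (5.6) is below $D$. Given a large $N$, take the largest $M$ for which $(R_\lambda+3d\eta)/\varepsilon\le N$. Then $\mathcal V^{(M)}$ is admissible, and $N\varepsilon\to R_\lambda+3d\eta$. By (5.4),

$$
\limsup_{N\to\infty}N\vartheta_N(D)\le(1+4\eta)(R_\lambda+3d\eta).
$$

Let $\eta\to0$, and then let $R_\lambda\to R(D)$.

*The case $D=0$.* Given $\eta$, the hypothesis allows us to choose $\lambda>0$ with $m\{w_d>\lambda\}\ge m(\Sigma)-\eta$. Modify the algorithm in two ways. Require also that good arcs satisfy $W_J\ge\lambda I$, and take every $\alpha_{J,i}=\pi/2$. Since $1\in\mathcal F_{\pi/2}$, every $\mathsf E(J)g_i$ now belongs to $\mathcal V_J$. The error is zero, and (5.4) still holds.

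Arcs disjoint from $\Sigma$ contribute no dimension. Since $\Sigma$ is closed, the total measure of the arcs meeting it tends to $m(\Sigma)$. Every good arc meets $\Sigma$, and the good arcs have total measure at least $m(\Sigma)-\eta-o(1)$. Therefore

$$
\limsup_{M\to\infty}\varepsilon\dim\mathcal V^{(M)}\le d\Big(\frac\pi2+\eta\Big)m(\Sigma)+2\pi d\eta .
$$

Choose $M$ from $N$ as before, and let $\eta\to0$. ∎

**Remark 5.2.** Formula (3.2) can fail at $D=0$ for a singular measure. For a scalar probability measure $\mu$, let $\vartheta_N^*(\mu)$ be the infimum of $\vartheta_N(0)$ over all unitaries and vectors with spectral measure $\mu$. A dictionary with an orthonormal basis beginning with the target corresponds to a positive matrix measure $\nu$ of size at most $N$, with $\nu(\mathbb T)=I$ and $\nu_{11}=\mu$. The smallest singular value of $\int z\,d\nu$ is $\cos\theta_{\max}$. Weak compactness of these measures shows that $\vartheta_N^*$ is lower semicontinuous.

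If $\mu$ has positive density almost everywhere, Theorem 3.2 gives $N\vartheta_N^*(\mu)\to\pi/2$. Here one places the ambient spaces for different $N$ in a single space, by taking the direct sum of the complements of their common cyclic subspace. Thus, for each $n$, the set

$$
\{\mu:\ N\vartheta_N^*(\mu)>1\text{ for some }N\ge n\}
$$

is open and dense. Singular measures form a dense $G_\delta$ (cf. [17]). Baire's theorem now gives a singular $\mu$ with $\limsup N\vartheta_N(0)\ge1$, although $R(0)=0$.

## 6. Optimizers and non-invertible systems

### 6.1. The structure of optimal dictionaries

Optimal dictionaries are not unique, but they share the following limiting properties.

**Theorem 6.1 (Structure of optimizers).** *Let $D=D_\lambda<D_{\rm ac}$ with $\lambda\ge0$. Suppose that $\dim\mathcal V_N\le N$, $\operatorname{err}(\mathcal V_N)\le D$ and $N\theta_{\max}(\mathcal V_N)\to R(D)$. Then:*

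1. *The angles equalize: $\dim\mathcal V_N/N\to1$ and $\sum_j|\theta_j(\mathcal V_N)-R(D)/N|\to0$.*
2. *For every bounded Borel $f:\mathbb T\to\mathbb C^d$,*
$$
\|P_{\mathcal V_N}f(\mathcal K)g\|^2\to\int f^*(W^2-\lambda^2I)_+^{1/2}f\,dm+\int f^*\,d\mu_{\rm s}\,f .
$$
3. *The normalized counting measures of the EDMD eigenvalues converge weakly to*
$$
\frac1{R(D)}\sum_{i=1}^d\alpha_\lambda(w_i)\,dm .
$$

*Proof.* Take any subsequence on which $P_N=P_{\mathcal V_N}$ converges weakly, with limit $S$ and filter $\rho$. Proposition 4.4 gives

$$
R(D)\le\int\operatorname{tr}\arcsin\rho\,dm\le\liminf\|\theta(\mathcal V_N)\|_1\le\lim N\theta_{\max}(\mathcal V_N)=R(D).
$$

It follows that $\|\theta(\mathcal V_N)\|_1\to R(D)>0$ along the full sequence. Thus $N\theta_{\max}-\sum_j\theta_j\to0$, which proves (1).

By Lemma 3.1, $\rho=\rho_\lambda$. The integral in (4.1) then equals $D$, so $Sg_i^{\rm s}=g_i^{\rm s}$ for every $i$. The operator $S$ commutes with $\mathcal K$, and $W^{1/2}\rho_\lambda W^{1/2}=(W^2-\lambda^2I)_+^{1/2}$. This proves (2).

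For (3), write $A_N=A_{\mathcal V_N}=U_N|A_N|$ with $U_N$ unitary on $\mathcal V_N$. For unit $v\in\mathcal V_N$,

$$
\langle\mathcal Kv,U_Nv\rangle=\langle|A_N|v,v\rangle\ge\cos\theta_{\max}(\mathcal V_N). \tag{6.1}
$$

Hence $\|(\mathcal K-U_N)P_N\|\to0$. Telescoping gives $\|(h(\mathcal K)-h(U_N))P_N\|\to0$ for Laurent polynomials $h$, and uniform approximation extends this to all $h\in C(\mathbb T)$.

Let $O\subset\mathbb T$ be open, and let $\mathcal V_N^O$ be the range of $\mathbf 1_O(U_N)$. This space is $U_N$-invariant, so (6.1) gives $\theta_{\max}(\mathcal V_N^O)\le\theta_{\max}(\mathcal V_N)$. For continuous $0\le h\le\mathbf 1_O$, its projection dominates $h(U_N)P_N$. Every limiting filter of $(\mathcal V_N^O)$ therefore dominates $h\rho_\lambda$, and hence dominates $\mathbf 1_O\rho_\lambda$. By (4.2) and monotonicity of eigenvalues,

$$
\liminf_N\ \theta_{\max}(\mathcal V_N)\dim\mathcal V_N^O\ge\int_O\sum_i\alpha_\lambda(w_i)\,dm .
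$$

Together with (1) and the portmanteau theorem, this proves the stated limit for the eigenvalues of $U_N$.

The eigenvalues of $A_N$ lie in $\cos\theta_{\max}(\mathcal V_N)\le|z|\le1$, so every limit of their counting measures is supported on $\mathbb T$. Since $\|A_N-U_N\|\to0$, the normalized traces of $A_N^n$ and $U_N^n$ have the same limit for each $n\ge0$. These moments determine a probability measure on $\mathbb T$. ∎

Thus an optimal dictionary discards the spectral density below $\lambda$, retains part of the density above $\lambda$, and retains the whole singular component. The operator $U_N$ is the large-data measure-preserving EDMD operator [4], so (3) also holds for that method.

### 6.2. A threshold for non-invertible systems

Now let $\mathcal K$ be any isometry. The space $\mathcal H_{\rm u}=\bigcap_n\mathcal K^n\mathcal H$ reduces $\mathcal K$, and $\mathcal K$ is unitary on it. Let $g_i^{\rm u}$ be the projection of $g_i$ onto $\mathcal H_{\rm u}$. Write $R_{\rm u}$ for the rate function of these projected targets, and set

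$$
D_{\rm sh}=\sum_i\|g_i-g_i^{\rm u}\|^2 .
$$

**Theorem 6.2 (Non-invertible dynamics).** *If $0\le D<D_{\rm sh}$, then $\inf_N\vartheta_N(D)>0$. If $D>D_{\rm sh}$ and $1<p\le\infty$, then*

$$
\lim_{N\to\infty}N^{1-1/p}\vartheta_{N,p}(D)=R_{\rm u}(D-D_{\rm sh}).
$$

The first assertion is a version of Halmos's observation that the unilateral shift is not quasitriangular [7].

*Proof.* If $f\in\ker\mathcal K^{*n}$, then $f\perp\mathcal K^n\mathcal V$. By (2.2),

$$
\|P_{\mathcal V}f\|\le\|P_{\mathcal V}-P_{\mathcal K^n\mathcal V}\|\,\|f\|\le n\sin\theta_{\max}(\mathcal V)\,\|f\| .
$$

The union of these kernels is dense in $\mathcal H_{\rm u}^\perp$. So if $\theta_{\max}(\mathcal V_k)\to0$, the projections tend strongly to zero on $\mathcal H_{\rm u}^\perp$, and

$$
\operatorname{err}(\mathcal V_k)=D_{\rm sh}+\sum_i\operatorname{dist}(g_i^{\rm u},\mathcal V_k)^2+o(1).
$$

This proves the first assertion. For the second, apply the lower bound of Section 4.2 to the targets $g_i^{\rm u}$ and a unitary extension of $\mathcal K$. The upper bound follows from Theorem 3.2 applied inside $\mathcal H_{\rm u}$. ∎

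For the doubling map, $\mathcal H_{\rm u}$ consists of the constants. A dictionary that captures a fixed positive fraction of a target's variance therefore has its largest angle bounded away from zero, whatever its size.

## 7. Examples: The Lorenz system and the cat map

### 7.1. A universal constant

Let $g$ be a nonconstant observable of an invertible system, and suppose that its centered autocorrelations decay exponentially. Its spectral measure consists of a possible atom at $1$ and a nonzero real-analytic density. That density is positive almost everywhere, so Theorem 3.2 gives

$$
\vartheta_N(0)\sim\frac{\pi}{2N}.
$$

The classical Lorenz flow has exponential decay of correlations for smooth observables with respect to its physical measure [1]. The formula therefore applies to the coordinate observable in the Lorenz example of [5]. The constant is the same for every fixed sampling step.

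### 7.2. Consequences for truncation and error estimates

A nonconstant Fourier mode $g$ of Arnold's cat map has an orthonormal orbit. The delay dictionary $\operatorname{span}\{g,\dots,\mathcal K^{N-1}g\}$ has angles $0,\dots,0,\pi/2$. Splitting $g$ into $N$ equal frequency bands gives equal angles with cosine $\sin(\pi/N)/(\pi/N)$, and these are asymptotic to $\pi/(\sqrt3N)$. By Theorem 4.5, the optimum is exactly $\pi/(2N)$.

For positive angles with sum $\pi/2$, the construction in Theorem 4.5 becomes

$$
v_k=\cos(s_k)\,\mathcal K^kg+\sin(s_k)\,\mathcal K^{k-N}g,\qquad s_k=\theta_1+\dots+\theta_k. \tag{7.1}
$$

**Principal angle truncation.** Choose the $\theta_k$ distinct and arbitrarily close to $\pi/(2N)$. The principal observables in $\mathcal V$ are then the $v_k$, up to phase. Any PAD truncation to $1\le r<N$ observables retains some $v_{k-1}$ and drops $v_k$, with indices taken modulo $N$. Then $\mathcal Kv_{k-1}$ is orthogonal to the retained space. Every such truncation raises the largest angle from nearly $\pi/(2N)$ to $\pi/2$. In contrast, (6.1) shows that truncation to a spectral subspace of measure-preserving EDMD never increases the largest angle.

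**First-order error estimates.** Take equal angles and put $c=\cos(\pi/(2N))$. Then $A_{\mathcal V}$ is $c$ times a cyclic shift, so

$$
\|\mathcal K^Ng-A_{\mathcal V}^Ng\|=\sqrt{1+c^{2N}}\longrightarrow\sqrt2 .
$$

The first-order estimate of [5, Section 4.2] is

$$
E_N^{(1)}=\sqrt N\,c^{N-1}\sin\frac{\pi}{2N}\longrightarrow0 .
$$

It is noted in [5] that this estimate need not be a strict bound. On these optimal dictionaries it understates the error by a factor of order $\sqrt N$.

## 8. Conclusion

For invertible measure-preserving dynamics, the spectral density of the targets determines the leading term of the best attainable principal angles at every positive initialization error. It also determines which frequencies an optimal dictionary retains and where its EDMD eigenvalues accumulate. The number $R(D)/N$ is thus an asymptotic benchmark for the angles computed by invariance diagnostics.

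The results concern exact inner products and unrestricted $L^2$ observables. The optimal features use two-sided filters and may be rough functions of the state. We have not determined the cost of imposing smoothness or of estimating these features from finite data. Exact inclusion of targets with degenerate spectral measures, and the boundary case $D=D_{\rm sh}$ of Theorem 6.2, also remain open.
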